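# Efficient Overcomplete Tensor Decomposition with a Random Boolean Factor and Worst-Case Rank-Rigid Real Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor with a Boolean factor records which of $R$ rank-one features are present in each slice. We show that such a tensor can be decomposed efficiently even when $R$ is polynomially larger than all of its dimensions. The Boolean factor is uniformly random. The two real factors are fixed in advance and need only satisfy *rank rigidity*, a quantitative form of a classical uniqueness condition, up to some order $k$ and with some condition number $\kappa$. For an absolute constant $c>0$, suppose that the number of slices and $k$ are at least $R^{1-c}$, and that $\kappa\le\exp(R^c)$. Then, with high probability, our algorithm recovers the Boolean factor exactly and every feature to accuracy $1/(\kappa R)$. It runs in polynomial time in real arithmetic and tolerates independent noise of norm $(\kappa R)^{-C}$, for an absolute constant $C$. The main step learns an ill-conditioned covariance of rank up to $R$, outside a small set of directions, from far fewer than $R$ samples.

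## 1 Introduction

Boolean factors make a tensor decomposition easy to interpret, since each latent feature is either present in a trial or absent from it. Chang, Zheng, Yen, Ravikumar and Yu [1] proposed this model for neural recordings, and sought an efficient algorithm that recovers the factors under identifiability conditions. Their recovery statement assumes Kruskal's condition [2], which confines a $d\times d\times d$ tensor to fewer than $3d/2$ features.

A linear bound of this kind is typical. Algorithms for generic factors reach rank $(2-\epsilon)d$ [5]. Rank close to $d^{3/2}$ is attainable for random factors [7], but the analysis depends on their near-orthogonality. In a latent feature model it is natural for the presence pattern to be random. The features themselves may be clustered, nearly dependent, or of very different sizes.

We show that randomness in the Boolean factor alone is enough to pass the linear bound. Our contributions are as follows, where $c>0$ is a small absolute constant.

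- We recover all $R$ terms in polynomial time from $R^{1-c}$ slices. The Boolean factor is uniformly random, and the real factors are rank-rigid up to order $R^{1-c}$ with condition number at most $\exp(R^c)$ (Theorem 3).
- For a uniformly random Boolean factor and arbitrary bounded rank-one features, we learn the feature covariance down to scale $\exp(-R^c)$, up to a factor $O(R^{3c})$ and outside $o(R)$ directions (Theorem 1).
- We show that Gaussian perturbations of size $\exp(-d^{c/2})$ make any bounded real factors sufficiently rank-rigid. For these factors, recovery succeeds on $d\times d\times d$ tensors with $d^{1+c/2}$ terms (Theorem 4).

The Boolean factor lies in one known mode throughout, as in the exact recovery theorem of [1]. The results are theoretical, and we do not optimize $c$.

## 2 Related Work

**Tensor decomposition.** For generic $d\times d\times d$ tensors, simultaneous diagonalization handles $R\le d$ [3]. Koiran [4] reaches $4d/3$. Kothari, Moitra and Wein [5] reach $(2-\epsilon)d$ and prove linear barriers for additive flattenings of bounded degree. Sivan [6] gives an efficient algorithm under the Kruskal and Lovitz–Petrov conditions, which also force linear rank. Superlinear rank is available for random factors [7, 15], for higher orders [7, 9], or when one dimension is at least $R$ [10].

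Our hypothesis quantifies condition $(\mathrm U_k)$ of Domanov and De Lathauwer [8]. Their uniqueness theorem uses it with $k\ge R-n+2$, where $n$ is the number of slices. We allow $n+k=o(R)$. To our knowledge, no earlier efficient algorithm reaches this regime with two factors subject only to a deterministic rank condition.

**Boolean constrained latent variable model.** Slawski, Hein and Lutsik [11] factor a matrix with a Boolean factor in time exponential in the rank. Yen et al. [12] give a convex estimator. Kueng and Tropp [13] give exact polynomial-time recovery under a condition requiring $\Omega(R^2)$ rows. These exact recovery results need independent Boolean columns, and hence $n\ge R$.

**Borrowed techniques.** The symmetry of $\sum_r u_r\otimes w_r\otimes u_r\otimes w_r$ underlies FOOBI [14], and reshaping a tensor to shrink its noise appears in [15]. We use Gaussian rounding from [7], singular value clipping from [16], and fourth cumulants as in independent component analysis [17]. Our refinement loop, deletion step and Boolean test are related in spirit to [18], [19] and [20], respectively. The main new ingredient is the estimator (2) and its analysis in Lemma 3.

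**Preliminary.** We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_4$ for the operator, Frobenius and Schatten-4 norms, and $\sigma_j$ for the $j$th largest singular value. Matrices on a Euclidean space $V$ are vectors in $V\otimes V$. Operators on $V\otimes V$ are 4-tensors, with modes $1,2$ indexing rows. Subscripts such as $P_{32}$ name the modes on which an operator acts.

The *marginals* of an operator on $V\otimes V$ are its two partial traces. For $\sum_r E_r\otimes E_r$ they are $\sum_rE_rE_r^\top$ and $\sum_rE_r^\top E_r$. An operator $N$ is *$\Delta$-spread* if $0\preceq N\preceq I$, $\operatorname{tr}N\le\Delta$, and both marginals have squared Frobenius norm at most $\Delta$.

To *delete* a direction is to replace $V$ by the orthogonal complement of that direction and to compress all matrices and operators, keeping their names. Deletion preserves operator inequalities, upper bounds on rank, and spreadness.

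## 3 Tensor Decomposition with a Random Boolean Factor

### 3.1 Model

We observe

$$\mathcal X=\sum_{r=1}^R z_r\otimes u_r\otimes w_r+\mathcal E\in\mathbb R^{n\times d\times d},\qquad d\le R. \tag{1}$$

The vectors $u_r,w_r$ are fixed and have norm at most 1. The matrix $Z=[z_1,\dots,z_R]$ is uniform on $\{0,1\}^{n\times R}$. The noise $\mathcal E$ is independent of $Z$. The *features* are $M_r=u_rw_r^\top$. Unequal real dimensions can be padded with zeros.

### 3.2 Slices as Samples

Fix a sufficiently small absolute constant $c>0$ and put

$$s=R^c,\qquad m=\lfloor R/s^3\rfloor,\qquad q=\lfloor R/s^{40}\rfloor .$$

We take $R$ large. Exponents hidden in $s^{O(1)}$ do not depend on $c$.

Up to noise, differences of disjoint pairs of slices are independent *samples*

$$Y=\sum_r x_rM_r,\qquad \Pr(x_r=0)=\tfrac12,\quad \Pr(x_r=1)=\Pr(x_r=-1)=\tfrac14,$$

with independent coefficients. A *batch* consists of $m$ unused samples, and $\widehat{\mathbb E}$ denotes an average over a batch. Define

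$$\Sigma=\sum_rM_r\otimes M_r=2\,\mathbb E[Y\otimes Y],\qquad \Sigma_{\rm emp}=2\,\widehat{\mathbb E}[Y\otimes Y].$$

Since $m\ll R$, the range of $\Sigma_{\rm emp}$ can miss almost all of the range of $\Sigma$.

## 4 Boolean Covariance Refinement (BCR)

**Algorithm 1: BCR.** The input is $\mathcal X$, $R$ and a condition parameter $\kappa$.

1. Start from $V=\mathbb R^d$, $A=RI$ and $\tau=R$. Repeat Algorithm 2 for $O(\log(\kappa R))$ rounds.
2. Whiten with $A$ and estimate a fourth cumulant. Extract linear forms whose rounded values equal $\pm x_r$, for most $r$ (Appendix B).
3. Regress on the decoded coefficients to learn most features. Subtract these and find the rest by simultaneous diagonalization. Solve for $Z$ and round (Appendix C).

### 4.1 Estimating a Residual Covariance

Let $\Gamma$ swap modes 1 and 3. Because the features have rank one, $\Gamma\Sigma=\Sigma$. Applying $\Gamma$ to $\Sigma_{\rm emp}$ therefore preserves its mean while spreading its noise over many singular values.

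This reveals only the large eigenvalues of $\Sigma$. To see smaller ones we must project out what is already known, and projection destroys the rank-one structure. The following estimator compensates for that. For projectors $P,P'$ on $V\otimes V$ and $\eta>0$, put

$$H=P_{12}+P_{32}+P'_{34}+P'_{14},\qquad \Pi=H(H+\eta I)^{-1},$$

$$\widehat\Theta(P,P')=\big(\Gamma+(I-\Gamma)\Pi\big)\;2\,\widehat{\mathbb E}\big[(I-P)Y\otimes(I-P')Y\big]. \tag{2}$$

This is a nearly unbiased estimate of $(I-P)\Sigma(I-P')$. When the projectors and normalized residual covariances are spread, its error scales with the residuals, however small they are.

### 4.2 One Refinement Round

Let $C_0$ be the constant in Lemma 5, and put $\Lambda=3C_0^2s^3$ and $\delta=1/(8\Lambda)$.

**Algorithm 2: Refine$(V,A,\tau)$.**

1. Let $P$ project onto the eigenvalues of $A$ above $\tau$, and set $S=PAP$. Delete heavy directions of the residuals $(I-P)Y$ by Lemma 1, and then heavy directions of $S/\tau$ by Lemma 2.
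2. For $i\ge0$, let $\lambda_i=2^i\tau$ and let $P_i$ project onto the eigenvalues of $S$ above $\lambda_i$. Put $P_{-1}=I$, $Q_i=P_{i-1}-P_i$ and $\bar A=\sum_i\lambda_iQ_i$.
3. On a new batch, let $\widehat\Sigma$ be the symmetric part of $\sum_{i,j}Q_i\widehat\Theta(P_i,P_j)Q_j$, with $\eta=\tau^2/(2R^2)$.
4. Let $B$ be the positive part of $\widehat\Sigma+\delta\bar A$. Using a new batch, return $\big(V,\ C_0(s^3B+\Sigma_{\rm emp})+\tau I/8,\ \tau/2\big)$.

## 5 Theoretical Analysis

Theorems 1–3 concern model (1) with

$$n\ge R^{1-c},\qquad 1\le\kappa\le\exp(R^c),\qquad \|\mathcal E\|_F\le(\kappa R)^{-C}, \tag{3}$$

where $C$ is a sufficiently large constant. Probabilities are over $Z$ and the algorithm, as $R\to\infty$.

### 5.1 Convergence Analysis

The first stage needs no identifiability condition.

**Theorem 1.** Fix $a>0$, and assume (1) and (3) with $C=C(a)$. With probability $1-o(1)$, $O(\log(\kappa R))$ rounds of Algorithm 2 produce a subspace $V$ of codimension at most $q$ and an operator $A$ such that, on $V\otimes V$,

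$$\Sigma\preceq A\preceq\Lambda\Sigma+\tau I+E,\qquad E\succeq0,\quad \operatorname{rank}E\le q, \tag{4}$$

with $\tau\le(\kappa R)^{-a}$.

**Remark.** In particular, every compressed feature is within $\sqrt\tau$ of a known subspace of dimension at most $R+q$.

### 5.2 Identifiability and Parameter Recovery

**Condition 1 (Rank rigidity).** The features are *$(k,\kappa)$-rank-rigid* if

$$\sigma_j\Big(\sum_rx_rM_r\Big)\ge1/\kappa$$

whenever $1\le j\le k$ and $x\in[-1,1]^R$ has at least $j$ entries equal to $\pm1$.

Condition $(\mathrm U_k)$ gives $\operatorname{rank}\sum_rx_rM_r\ge\min(\|x\|_0,k)$ [8, Lemmas 2.8 and 2.9]. By compactness, it implies Condition 1 for some $\kappa$. Invertible changes of basis and rescaling of individual features affect only $\kappa$. The condition thus allows features that are almost parallel or have very unequal norms.

**Theorem 2 (Decoding).** Assume (1), (3) and Condition 1 with $k\ge R^{1-c}$. With probability $1-o(1)$, BCR finds one linear form $\varphi_r$ for each of all but $qs^7$ features. Rounding $\varphi_r(Y)$ gives $x_r$ on every later sample, up to a sign depending only on $r$.

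**Theorem 3 (Exact Recovery).** There are absolute constants $c,C>0$ with the following property. Assume (1), (3) and Condition 1 with $k\ge R^{1-c}$. With probability $1-o(1)$, and up to a common permutation of the terms, BCR returns $Z$ exactly and matrices $\widehat M_r$ with

$$\|\widehat M_r-u_rw_r^\top\|_F\le\frac1{\kappa R}\qquad\text{for all }r .$$

Any valid $\kappa$ satisfying (3) may be used. Without noise, the accuracy can therefore be made $\exp(-R^c)$. The next theorem shows that Condition 1 is mild.

**Theorem 4 (Smoothed Features).** Let $d\le R\le d^{3/2}$ and $0<\rho\le1/4$. Obtain $u_r,w_r$ by adding independent $\mathcal N(0,\rho^2I/d)$ vectors to arbitrary vectors of norm at most $1/2$. With probability $1-o(1)$, they have norm at most 1 and satisfy Condition 1 with $k=\lfloor d/8\rfloor$ and $\kappa=(d/\rho)^{O(1)}$. Hence Theorem 3 applies, with noise as in (3), when $n=d$, $R\le d^{1+c/2}$ and $\rho\ge\exp(-d^{c/2})$.

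**Computational Complexity.** As in [5], we treat real arithmetic and eigendecompositions as exact. We also allow rounding, evaluation of elementary functions and Gaussian sampling. BCR performs $\mathrm{poly}(n,R)$ such operations on matrices of polynomial size. The number of rounds is logarithmic in $\kappa$. Each round consumes fresh slices, which is the main reason for the bound on $\kappa$.

## 6 Conclusion

A uniformly random Boolean factor makes a polynomially overcomplete tensor efficiently decomposable when its real factors are sufficiently rank-rigid, with condition number up to $\exp(R^c)$. Independence of the Boolean entries drives the covariance refinement, non-Gaussianity separates the features, and integrality makes decoding exact. The best exponent, larger noise, and the mixed-mode model of [1] are not settled here.

## 7 Appendix

Below, $C$ denotes constants that may change between uses. Each step is analyzed conditionally on all earlier batches. We first take $\mathcal E=0$, and add the noise at the end of Appendix C. Since $\log(\kappa R)\le2s$, we use $O(s)$ batches, which fit in $R/s$ slices.

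We need the following standard facts. The $\xi_r$ are independent and symmetric, and are either bounded by 2 or standard Gaussian. Matrices have size $R^{O(1)}$.

**(T1) Noncommutative Khintchine inequality [21].** With $\rho_1=\sum A_rA_r^\top$ and $\rho_2=\sum A_r^\top A_r$,

$$\mathbb E\Big\|\sum\xi_rA_r\Big\|^4\le C\log^2R\,\max_i\|\rho_i\|^2,\qquad \mathbb E\Big\|\sum\xi_rA_r\Big\|_4^4\le C\max_i\|\rho_i\|_F^2 .$$

**(T2) Averages.** By symmetrization and (T1), a random matrix $B$ satisfies $\mathbb E\|\widehat{\mathbb E}B-\mathbb EB\|_4^2\le(C/m)\,\mathbb E\|B\|_4^2$.

**(T3) Decoupling [22, Chapter 8].** If $\xi'$ is an independent copy of $\xi$, then $\mathbb E\|\sum_{i\ne j}\xi_i\xi_jA_{ij}\|^4\le4^4\,\mathbb E\|\sum_{i,j}\xi_i\xi_j'A_{ij}\|^4$.

**(T4) Subgaussian matrices [23, Chapter 4].** Let $X$ be the $m\times R$ coefficient matrix of a batch, and fix a subspace of dimension at most $m/C$. With probability $1-e^{-\Omega(m)}$, we have $\|X\|^2\le CR$, and $\|Xy\|^2\ge m\|y\|^2/4$ on that subspace.

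Direct expansion also gives $\operatorname{Cov}(x\otimes x)\preceq I$ and $\mathbb E\|\sum x_rA_r\|_F^4\le C(\sum\|A_r\|_F^2)^2$.

### A. Proof of Theorem 1

**Lemma 1.** Suppose we observe a batch of matrices $G=\sum x_rE_r$, where $\sum\|E_r\|_F^2\le t$, and let $1\le p\le m$. Project out the top $p$ eigenvectors of $\widehat{\mathbb E}[G^\top G]$ on the right. With probability $1-O(s^{-3})$, the projected matrices satisfy $\|\sum E_r^\top E_r\|_F\le s^3t/\sqrt p$. The same holds on the left, and further projections preserve both bounds.

*Proof.* Let $\rho=\sum E_r^\top E_r$ and $\hat\rho=2\widehat{\mathbb E}[G^\top G]$. Then $\mathbb E\hat\rho=\rho$ and $\mathbb E\|\hat\rho-\rho\|_F^2\le Ct^2/m$. The remaining projector $D$ satisfies $\|D\hat\rho D\|_F\le\operatorname{tr}\hat\rho/\sqrt p$. Hence $\mathbb E\|D\rho D\|_F\le Ct/\sqrt p$, and Markov's inequality applies. Further projections compress $\rho$ or decrease it in the semidefinite order. ∎

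**Lemma 2.** Let $K>0$.

(a) Given $S\succeq0$ on $V\otimes V$, we can delete at most $K^{-1}\log\det(I+S)$ directions so that both marginals of $S(I+S)^{-1}$ have norm at most $K$.

(b) Given a $D$-dimensional subspace $\mathcal S\subseteq V\otimes V$ and $\epsilon>0$, we can delete at most $K^{-1}D\log(1+\epsilon^{-2})$ directions and find a subspace of dimension at most $D$ with two properties. Its projector has marginals of norm at most $2K$, and it is within $\epsilon$ of the compression of every unit vector of $\mathcal S$.

*Proof.* Suppose $\operatorname{tr}[S(I+S)^{-1}Q]>K$, where $Q=vv^\top\otimes I$ and $\|v\|=1$. Compressing by $I-Q$ changes the determinant to

$$\det(I+S-S^{1/2}QS^{1/2})\le e^{-K}\det(I+S).$$

Compressing the other mode cannot increase it. The other marginal is symmetric, and the determinant never falls below 1. This proves (a).

For (b), apply (a) to $\epsilon^{-2}$ times the projector onto $\mathcal S$, and keep the eigenvalues that are at least 1. ∎

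The next lemma controls the correction in (2). The ranges of the four terms of $H$ may meet at arbitrarily small angles. Their span then contains directions far from all four ranges, and we must show that these carry little noise.

**Lemma 3.** Let $\Delta\ge1$ and $0<\eta\le1/2$. Suppose $P,P',N,N'$ are $\Delta$-spread, $P$ and $P'$ are projectors, and $PN=P'N'=0$. Then $\Pi$ in (2) satisfies

$$\operatorname{tr}(\Pi\,N_{12}N'_{34})\le C\Delta^{3/2}\log(\Delta/\eta).$$

*Proof.* Put $\theta=\eta/\Delta^2$ and $\ell=\log(1+1/\theta)\ge1$. Assign a projector $P_e$ to each pair $e\subset\{1,2,3,4\}$, starting with the four terms of $H$ and zero on the other two pairs. For each triple $t$, let $H_t=\sum_{e\subset t}P_e$, acting on three modes. Let $O_t$ be its spectral projector for $[\theta,7/8]$.

Write $H_t=J_tJ_t^\top$, where $J_t$ is the sum map on $\bigoplus_{e\subset t}\operatorname{range}P_e$. The Gram operator $G_t=J_t^\top J_t$ has identity diagonal blocks.

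*Step 1: enlarge the projectors.* Suppose that for some $e\subset t$ and some unit vector $v$ on the modes $e$,

$$P_ev=0,\qquad \operatorname{tr}\big(O_t(vv^\top\otimes I)\big)>4000\,\ell\sqrt\Delta .$$

Add $vv^\top$ to $P_e$, recompute everything, and repeat. We claim that this stops before $\lceil\sqrt\Delta\rceil$ additions.

Through that many additions, each $P_e$ has rank at most $3\Delta$ and marginals of Frobenius norm at most $3\sqrt\Delta$. For distinct $e,e'\subset t$, the trace of $P_eP_{e'}$ is the inner product of their marginals on the shared mode. Thus

$$\|G_t-I\|_F^2\le54\Delta,\qquad \operatorname{rank}O_t\le64\cdot54\Delta. \tag{5}$$

Consider the potential $\Psi_t=\log\det(I+H_t/\theta)-\ell\operatorname{tr}H_t$. Suppose $Q=vv^\top\otimes I$ is added to $H_t$. Let $b_j$ be the eigenvalues of $H_t(H_t+\theta I)^{-1}$ compressed to the range of $Q$. Since $H_t(H_t+\theta I)^{-1}\succeq O_t/2$, the change in $\Psi_t$ is

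$$\sum_j\log\Big(1-\frac{b_j}{1+\theta}\Big)\le-\frac14\operatorname{tr}(O_tQ)\le0 .$$

Building the initial projectors from zero shows that $\Psi_t\le0$ at the start. Each addition then lowers $\sum_t\Psi_t$ by at least $1000\ell\sqrt\Delta$.

On the other hand, $\Psi_t=\sum_g\log(1+y_g)$, where $g$ runs over the eigenvalues of $G_t$ and $y_g=(g-1)/(1+\theta)$. Here $\sum y_g=0$ and $1+y_g\ge e^{-\ell}$. In this range $\log(1+y)\ge y-4\ell y^2$. By (5), $\sum_t\Psi_t\ge-864\ell\Delta$, which proves the claim.

At termination, the partial trace of $O_t$ onto any pair $e\subset t$ has norm at most $C\ell\sqrt\Delta$. On $\ker P_e$ this is the stopping rule. For a unit $v\in\operatorname{range}P_e$, let $e',e''$ be the other pairs in $t$. Then $(H_t-I)Q=(P_{e'}+P_{e''})Q$ and $O_t\preceq64(H_t-I)^2$, so

$$\operatorname{tr}(O_tQ)\le128\operatorname{tr}\big((P_{e'}+P_{e''})Q\big)\le C\sqrt\Delta .$$

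The partial trace is positive semidefinite, so bounds on these two diagonal blocks suffice.

From now on, extend all operators to four modes by the identity. By (5) and the marginal bounds,

$$\operatorname{tr}(O_tO_{t'})\le C\ell\Delta^{3/2}\quad(t\ne t'),\qquad \operatorname{tr}(O_tP_e)\le C\Delta^{3/2}\quad(e\not\subset t). \tag{6}$$

*Step 2: dominate $H$.* Let $J$ be the sum map on the direct sum of all six ranges. On that direct sum, let $D_t$ be the spectral projector of $G_t$ for $[0,7/8]$, extended by zero to the other three summands.

For each of the three partitions $\mu=\{e,e'\}$ into disjoint pairs, let $K_\mu$ project onto

$$\{(y,-y):y\in\operatorname{range}P_e\cap\operatorname{range}P_{e'}\}.$$

Then $JK_\mu=0$. Since $P_e$ and $P_{e'}$ commute, every $g=(g_e)$ satisfies

$$2\langle g_e,g_{e'}\rangle=2\langle P_{e'}g_e,P_eg_{e'}\rangle\ge-\tfrac12\|P_{e'}g_e-P_eg_{e'}\|^2=-\|K_\mu g\|^2 .$$

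The cross terms within a triple $t$ sum to at least $-\|g\|^2/8-\|D_tg\|^2$. With $D=\sum D_t+\sum K_\mu$, we obtain

$$\|Jg\|^2\ge\tfrac12\|g\|^2-\langle g,Dg\rangle. \tag{7}$$

Let $F$ project onto the eigenvalues of $D$ that are at most $1/100$, and set $H'=JFJ^\top+\sum_tO_t$. We have $I-F\preceq100D$ and $JD_tJ^\top\preceq O_t+\theta I$. Therefore

$$H\preceq JJ^\top\preceq100H'+400\,\theta I. \tag{8}$$

*Step 3: count the small eigenvalues of $H'$.* Write $H'=\Phi\Phi^\top$, where $\Phi(g,o)=Jg+\sum_to_t$ for $g\in\operatorname{range}F$ and $o_t\in\operatorname{range}O_t$. Then

$$\|\Phi(g,o)\|^2=\|Jg\|^2+\sum_t\|o_t\|^2+2\sum_t\langle o_t,J_tg\rangle+\Big[2\sum_t\sum_{e\not\subset t}\langle o_t,g_e\rangle+\sum_{t\ne t'}\langle o_t,o_{t'}\rangle\Big].$$

The singular value decomposition of $J_t$ gives $\|O_tJ_tg\|\le\|D_tg\|$, and $\sum_t\|D_tg\|^2\le\|g\|^2/100$. With (7), the first three terms are at least $\|(g,o)\|^2/3$. By (6), the bracketed quadratic form has squared Frobenius norm at most $C\ell\Delta^{3/2}$.

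Hence $H'$ has at most $C\ell\Delta^{3/2}$ eigenvalues in $(0,1/6)$. Let $E$ project onto them. The function $x/(x+\eta)$ is operator monotone, so (8) gives

$$\Pi\preceq6H'+E+400\Delta^{-2}I\preceq6\sum_eP_e+6\sum_tO_t+E+400\Delta^{-2}I .$$

*Step 4: take traces against $N_{12}N'_{34}$.*

- The last two terms contribute at most $\operatorname{rank}E+400$.
- Each $O_t$ contributes at most $C\Delta\cdot\sqrt\Delta$, by (5) after tracing out the fourth mode.
- For $e=\{1,2\}$ or $\{3,4\}$, only the added vectors contribute, since $PN=P'N'=0$. There are fewer than $\sqrt\Delta$ of them, and each gives at most $\Delta$.
- Every other $P_e$ is paired with a tensor product of two marginals. It contributes at most $\sqrt{3\Delta}\cdot\Delta$ by Cauchy–Schwarz. ∎

**Lemma 4.** Suppose $(I-P)\Sigma(I-P)=\lambda N$ and $(I-P')\Sigma(I-P')=\lambda'N'$. Assume the hypotheses of Lemma 3 and $\eta\le\lambda\lambda'/R^2$. Then

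$$\widehat\Theta(P,P')-(I-P)\Sigma(I-P')=\sqrt{\lambda\lambda'}\,(G+G'),$$

where $\mathbb E\|G\|_4^2\le C\Delta/m$ and $\mathbb E\|G'\|_F^2\le C+C\Delta^{3/2}\log(\Delta/\eta)/m$.

*Proof.* Let $\Theta=(I-P)\Sigma(I-P')$, $B=(I-P)Y$, $B'=(I-P')Y$ and $\Xi=2\widehat{\mathbb E}[B\otimes B']-\Theta$. The swap $\Gamma$ commutes with $H$ and fixes $\Sigma$. Therefore

$$\widehat\Theta-\Theta=\Gamma\Xi+(I-\Gamma)\Pi\,\Xi+(I-\Gamma)(I-\Pi)(\Sigma-\Theta).$$

The first term defines $G$. Up to a permutation of columns, $\Gamma(B\otimes B')$ is the Kronecker product of $B'$ and $B^\top$. Its Schatten-4 norm is $\|B\|_4\|B'\|_4$. By (T1), $\mathbb E\|B\|_4^4\le C\lambda^2\Delta$, and likewise for $B'$. Cauchy–Schwarz and (T2) give the bound on $G$.

For the second term, $\operatorname{Cov}(B\otimes B')\preceq\lambda\lambda'N_{12}N'_{34}$ and $\Pi^2\preceq\Pi$. Lemma 3 bounds its mean square.

Finally, $\Sigma-\Theta$ lies in the range of the projector $I-(I-P_{12})(I-P'_{34})\preceq H$. Also $\|(I-\Pi)H^{1/2}\|\le\sqrt\eta/2$. The third term thus has Frobenius norm at most $\sqrt\eta R\le\sqrt{\lambda\lambda'}$. ∎

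**Lemma 5.** There is a constant $C_0\ge1$ with the following property. Suppose $\Sigma\preceq B+E$, where $B,E\succeq0$ are fixed and $\operatorname{rank}E\le m/C_0$. With probability $1-e^{-\Omega(m)}$,

$$\Sigma\preceq C_0(s^3B+\Sigma_{\rm emp}),\qquad \Sigma_{\rm emp}\preceq C_0s^3\Sigma .$$

*Proof.* Let $M$ have the vectorized features as columns. Then $\Sigma=MM^\top$ and $\Sigma_{\rm emp}=(2/m)MX^\top XM^\top$, so (T4) gives the second bound.

Since $MM^\top\preceq B+E$, we can write $M=B^{1/2}K_1+E^{1/2}K_2$ with $\|K_1\|\le1$. For any $f$, this gives $M^\top f=y_1+y_2$, where $\|y_1\|^2\le f^\top Bf$ and $y_2$ lies in a fixed subspace of dimension at most $\operatorname{rank}E$. By (T4),

$$\|y_2\|^2\le\frac4m\|Xy_2\|^2\le Cf^\top\Sigma_{\rm emp}f+Cs^3\|y_1\|^2 .\qquad ∎$$

*Proof of Theorem 1.* We maintain (4) and $\|A\|\le R^{O(1)}$. Both hold initially with $E=0$. There are $O(s)$ rounds. We show that each fails with probability $O(s^{-3})$, deletes at most $3q/s^2$ directions, and raises $\operatorname{rank}E$ by at most $\sqrt R\,s^{O(1)}$. For small $c$, this proves the theorem.

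*Deletion.* By (4), $\operatorname{rank}P\le2R$. The operator $N=(I-P)\Sigma(I-P)/\tau$ satisfies $N\preceq I$ and $\operatorname{tr}N\le R$, and

$$\Sigma\preceq2S+2\tau N .$$

Apply Lemma 1 on both sides with $p=\lfloor q/s^2\rfloor$, and delete the directions it selects. Then apply Lemma 2(a) to $S/\tau$ with $K=s^{44}$. The log determinant is $O(Rs)$, so this deletes at most $q/s^2$ directions. Afterwards $N$ and $\widetilde S=S(S+\tau I)^{-1}$ are $Rs^{O(1)}$-spread.

*Estimation.* We have $P_i\preceq2\widetilde S$, $(I-P_i)S\preceq2\lambda_i\widetilde S$ and $(I-P_i)N(I-P_i)\preceq2N+2P_i$. Hence

$$(I-P_i)\Sigma(I-P_i)\preceq16\lambda_i\cdot\frac{3\widetilde S+N}{4}.$$

So Lemma 4 applies to every pair of levels, with $\Delta=Rs^{O(1)}$. There are $O(s)$ levels. Summing over pairs and using Markov's inequality, we get, with probability $1-O(s^{-3})$,

$$\bar A^{-1/2}(\widehat\Sigma-\Sigma)\bar A^{-1/2}=G+G',\qquad \|G\|_4^4\le s^{O(1)},\quad \|G'\|_F^2\le\sqrt R\,s^{O(1)} .$$

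At most $h=\sqrt R\,s^{O(1)}$ eigenvalues of this operator exceed $\delta$ in absolute value. Thus there are $E_1,E_2\succeq0$ of rank at most $h$ with

$$\Sigma-E_1\preceq\widehat\Sigma+\delta\bar A\preceq\Sigma+2\delta\bar A+E_2 .$$

*Update.* The negative part of the middle operator has rank at most $h$. Hence $\Sigma\preceq B+E_1$ and $B\preceq\Sigma+2\delta\bar A+E_3$, with $E_3\succeq0$ of rank at most $2h$. Also

$$\bar A\preceq2S+\tau I\preceq2\Lambda\Sigma+3\tau I+2E .$$

By Lemma 5 and the choice of $\Lambda$ and $\delta$, the new operator $A'$ satisfies

$$\Sigma+\tfrac18\tau I\preceq A'\preceq\Lambda\Sigma+\tfrac38\tau I+E',\qquad E'\succeq0,\quad \operatorname{rank}E'\le\operatorname{rank}E+2h. \tag{9}$$

This gives (4) with $\tau/2$. Finally, $\|\widehat\Sigma\|$ and $\|\Sigma_{\rm emp}\|$ are always at most $R^{O(1)}$. So $\|A'\|\le R^{O(1)}+\|A\|/2$, and the norm bound persists. ∎

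### B. Proof of Theorem 2

*Step 1: a small space containing the squared features.* Put $\tau_1=1/(\kappa^2R)$. Apply Theorem 1 until $16\sqrt\tau\le\tau_1R^{-2}$. The eigenvectors of $A$ with eigenvalues above $\tau$ span a space of dimension at most $2R$, within $\sqrt\tau$ of every feature.

Apply Lemma 2(b) to this space, with $K=s^{44}$ and $\epsilon=\sqrt\tau$. At most $q$ more directions are deleted. We obtain a projector $P$ of rank at most $2R$, with marginals of norm at most $2K$, such that $\|(I-P)M_r\|_F\le2\sqrt\tau$.

Let $\mathcal S_0$ be the spectral subspace of $T=P_{12}P_{34}\Gamma P_{12}P_{34}$ for eigenvalues at least $1/2$. Then

$$\dim\mathcal S_0\le4\|T\|_F^2=4\operatorname{tr}(P_{12}P_{34}P_{32}P_{14})\le4\operatorname{tr}(P_{12}P_{34}P_{32})\le32K^2R .$$

Since $\Gamma$ fixes $M_r\otimes M_r$, the operator $T$ moves it by at most $8\sqrt\tau$. It is therefore within $16\sqrt\tau$ of $\mathcal S_0$.

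Put $L=(A+\tau_1I)^{-1/2}$. Apply Lemma 2(b) to $(L\otimes L)\mathcal S_0$, with $V\otimes V$ in the role of $V$ and $\epsilon=R^{-2}$. Choose its threshold $s^{O(1)}$ so that at most $q$ directions are deleted. Let $f_r$ and $y=\sum x_rf_r$ be the resulting projections of $LM_r$ and $LY$. The vector $y$ is observable.

We now know a subspace $\mathcal S$ of dimension at most $Rs^{O(1)}$ that is within $2R^{-2}$ of every $f_r\otimes f_r$. Its projector, denoted $\Pi$ in this section, has marginals of norm at most $K'=s^{O(1)}$, with $K'\ge1$.

*Step 2: conditioning.* Let $F=[f_1,\dots,f_R]$. By (4), $\|F\|\le1$. We claim that $FF^\top$ has at least $R-6q$ eigenvalues that are at least $\zeta=1/(\Lambda+2)$.

First, the compressed $\Sigma$ has at least $R-4q$ eigenvalues that are at least $\tau_1$. Otherwise there is a $(4q+1)$-dimensional space of vectors $x$ on which the compression of $\sum x_rM_r$ has Frobenius norm below $\sqrt{\tau_1}\|x\|$. An extreme point of its intersection with $[-1,1]^R$ has at least $4q+1$ entries equal to $\pm1$. Compression changes a matrix by a term of rank at most $4q$. For this $x$, the original features would give $\sigma_{4q+1}(\sum x_rM_r)<1/\kappa$, contradicting Condition 1.

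Intersect the span of these eigenvectors with $\ker E$. On this space, of dimension at least $R-5q$, inequality (4) gives $A+\tau_1I\preceq(\Lambda+2)\Sigma$ as quadratic forms. The last projection loses at most $q$ more eigenvalues, which proves the claim.

*Step 3: moments.* View $Q(y)=\Pi(y\otimes y)$ as a matrix. Let $y^+=(y+y')/\sqrt2$, with $y'$ from a second batch, and set

$$\widehat C_2=2\,\widehat{\mathbb E}\,Q(y),\qquad \widehat C_4=8\,\Pi_{13}\,\widehat{\mathbb E}\big[Q(y^+)^{\otimes2}-Q(y)^{\otimes2}\big].$$

The coefficients of $y$ and $y^+$ have equal variances, and fourth cumulants $-1/4$ and $-1/8$. Thus $8\,\mathbb E[(y^+)^{\otimes4}-y^{\otimes4}]=\sum f_r^{\otimes4}$. By Step 1, the two estimates have means within $O(1/R)$ of $FF^\top$ and $\sum f_r^{\otimes4}$.

The total variance of $\widehat C_2$ is at most $4\dim\mathcal S/m=s^{O(1)}$. For $\widehat C_4$ we use

$$\|\Pi_{13}(Q\otimes Q)\|_F^2\le\dim\mathcal S\cdot\|Q\|^4 .$$

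It remains to show $\mathbb E\|Q(y)\|^4\le s^{O(1)}$. The same argument applies to $y^+$.

Let $B_l$ be an orthonormal basis of $\mathcal S$, and put $C_l=F^\top B_lF$. Then $Q(y)=\sum_l(x^\top C_lx)B_l$. The diagonal terms sum to $\sum_rx_r^2\,\Pi(f_r\otimes f_r)$, which has norm at most 3.

For the other terms, decouple by (T3), and apply (T1) to $x$ and then to $x'$. Up to a factor $C\log R$, their $L^4$ norm is at most the largest of four norms $\|\sum_lC_l^\flat\otimes B_l\|$. Here the products are Kronecker products, and $C_l^\flat$ is $C_l$, its transpose, or its vectorization as a row or a column.

The sums $\sum B_lB_l^\top$, $\sum B_l^\top B_l$, $\sum C_lC_l^\top$ and $\sum C_l^\top C_l$ all have norm at most $K'$. Moreover $\sum\operatorname{vec}(C_l)\operatorname{vec}(C_l)^\top\preceq I$. The inequality

$$\Big\|\sum X_l\otimes B_l\Big\|^2\le\Big\|\sum X_lX_l^\top\Big\|\,\Big\|\sum B_l^\top B_l\Big\|$$

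and its transpose bound all four norms by $K'$. So, with probability $1-o(1)$, both estimates have Frobenius error at most $s^{O(1)}$.

*Step 4: a nearly orthogonal tensor.* Let $\psi(t)=\max(t,\zeta)^{-1/2}$. Symmetrize $\widehat C_2$, and put $\Omega=\psi(\widehat C_2)$ and $\Omega_0=\psi(FF^\top)$. Both have norm at most $s^2$. A Lipschitz function of symmetric matrices has the same Lipschitz constant in Frobenius norm, so $\|\Omega-\Omega_0\|_F\le s^{O(1)}$. By Step 2, the vectors $a_r=\Omega_0f_r$ satisfy

$$\sum a_ra_r^\top\preceq I,\qquad \sum(1-\|a_r\|^2)\le6q. \tag{10}$$

Put $\mathcal T=\Omega^{\otimes4}\widehat C_4$ and $\mathcal T_0=\sum a_r^{\otimes4}$. Every one-mode unfolding of $\sum f_r^{\otimes4}$ or of $\mathcal T_0$ has norm at most 1. Replacing $\Omega$ by $\Omega_0$ one mode at a time gives $\|\mathcal T-\mathcal T_0\|_F\le s^{O(1)}$.

As in [16], cap the singular values of each one-mode unfolding of $\mathcal T$ at 1 in turn, and then symmetrize. Each cap is a projection onto a convex set containing $\mathcal T_0$, so the error does not grow. It also multiplies one mode by a contraction, so earlier caps persist.

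Let $\beta=s^{-3}$. Call $r$ *good* if

$$1-\|a_r\|^2\le\beta^2,\qquad \|(\mathcal T-\mathcal T_0)(a_r,a_r,\cdot,\cdot)\|_F\le\beta,\qquad \|(\Omega-\Omega_0)a_r\|\le\beta .$$

By (10), the squares of the last two quantities sum over $r$ to at most $s^{O(1)}$. So at most $(6q+s^{O(1)})\beta^{-2}\le qs^7$ indices are not good. For good $r$, (10) also gives $\sum_{r'\ne r}\langle a_r,a_{r'}\rangle^2\le\beta^2$. With $a=a_r/\|a_r\|$, it follows that

$$\|\mathcal T(a,a,\cdot,\cdot)-aa^\top\|=O(\beta). \tag{11}$$

*Step 5: candidates.* Following [7], contract two modes of $\mathcal T$ with a standard Gaussian matrix $G$, and take the top eigenvector. Fix a good $r$ and write $G=g\,aa^\top+G^\perp$ with independent parts. By (T1) and Jensen's inequality, $\mathbb E\|\mathcal T(G^\perp)\|\le C\sqrt{\log R}$.

For any fixed $C'$, with probability at least $R^{-O(1)}$ we have both $g\ge C'\sqrt{\log R}$ and $\|\mathcal T(G^\perp)\|\le2C\sqrt{\log R}$. For large $C'$, (11) then puts the eigenvector within any prescribed constant of $\pm a$.

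Next iterate $b\leftarrow\mathcal T(b,b,b,\cdot)$, normalizing each time. If $b$ is at a small distance $t$ from $\pm a$, then (11) and the unfolding bound put the next iterate at distance $O(\beta+t^2)$. After $O(\log R)$ iterations the distance is $O(\beta)$. With probability $1-o(1)$, polynomially many trials produce such a candidate for every good $r$.

Each candidate defines a linear form

$$\varphi(Y)=\langle b,\Omega y\rangle=\langle\gamma,x\rangle,\qquad \gamma=F^\top\Omega b .$$

If $b=\pm a_r+O(\beta)$ with $r$ good, then $\gamma=\pm e_r+O(s^2\beta)=\pm e_r+O(1/s)$.

*Step 6: a Boolean test.* On a new batch, accept $\varphi$ if

$$\widehat{\mathbb E}\cos(2\pi\varphi)\ge1-1/s,\qquad 1/4\le\widehat{\mathbb E}\varphi^2\le3/4 .$$

The population values are $\prod_r\cos^2(\pi\gamma_r)$ and $\|\gamma\|^2/2$. By Hoeffding's and Bernstein's inequalities, with probability $1-o(1)$ and for all candidates, the first average is accurate to $1/(2s)$ and the second to a factor $1\pm0.1$. So the candidates for good indices are accepted.

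Conversely, $\cos^2(\pi t)\le e^{-\operatorname{dist}(t,\mathbb Z)^2}$. An accepted $\gamma$ is therefore within $O(s^{-1/2})$ of an integer vector, and $0.45\le\|\gamma\|^2\le1.7$. That integer vector must be some $\pm e_r$.

On a later sample, $|\varphi(Y)\mp x_r|\le1/4$ except with probability $e^{-\Omega(s)}$. A union bound makes all roundings correct. Finally, use one more batch to keep one form from each group whose rounded values agree up to a global sign. ∎

### C. Proof of Theorem 3

Absorb the signs in Theorem 2 into the features. We may analyze the procedure as if it were given the true $x_r$ for all decoded $r$, since the two runs agree with probability $1-o(1)$.

*Regression passes.* We make three passes. Each has a working set $S$ of decoded indices, whose complement has size at most $b$. Initially $b=qs^7$. A pass maintains left and right projectors $D,D'$ on $\mathbb R^d$ and estimates $X_r$, starting from zero. We keep $X_r=0$ for $r\notin S$. For the original features, put

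$$E_r=D(M_r-X_r)D' .$$

The residual sample $G=\sum_rx_rE_r=D\big(Y-\sum_{r\in S}x_rX_r\big)D'$ is observable. The passes differ as follows, with the unit vectors $v_r,\hat u_r$ defined below.

| Pass | Initial projectors | Sides projected | Model set $\mathcal C_r$ |
|---|---|---|---|
| 1 | $D=D'=I$ | both | matrices of rank at most one |
| 2 | $D=I$, and $D'$ from pass 1 | right | $\{a\,v_r^\top D':a\in\mathbb R^d\}$ |
| 3 | $D=D'=I$ | left | $\{D\hat u_r\,a^\top:a\in\mathbb R^d\}$ |

Let $\nu$ bound the distance from $DM_rD'$ to $\mathcal C_r$, for all $r\in S$ and throughout the pass. In pass 1, $\nu=0$.

Suppose $\sum\|E_r\|_F^2\le t$, as holds initially with $t=R$, and suppose $t\ge8R\nu^2$. One round first applies Lemma 1 to the indicated sides with $p=\lceil64s^6b\rceil$. The corresponding marginals then have Frobenius norm at most $t/(8\sqrt b)$.

The matrices $E_r$ with $r\notin S$ have rank at most one. Their row spaces span at most $b$ dimensions, and so do their column spaces. Taking the trace of a controlled marginal on that span gives

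$$\sum_{r\notin S}\|E_r\|_F^2\le t/8 .$$

Next, for $r\in S$, use a new batch to replace $X_r$ by the point of $\mathcal C_r$ nearest to

$$DX_rD'+2\,\widehat{\mathbb E}[x_rG]=DM_rD'+N_r,\qquad \mathbb EN_r=0 .$$

In pass 1, the new squared error is at most $8\|N_r\|^2\le8\|N_r\|_4^2$. By (T1) and (T2), its mean is at most $Ct/(m\sqrt b)$.

In pass 2, it is at most $\nu^2+\|N_rv\|^2$ for a unit vector $v$ fixed before the batch. The right marginal bound gives $\mathbb E\|N_rv\|^2\le Ct/(m\sqrt b)$. Pass 3 is symmetric.

Since $b\ge q$, Markov's inequality bounds the sum of these random errors by $t/8$, with probability $1-O(s^{-3})$. The new total is at most $3t/8$, so we may halve $t$.

A pass thus reaches any accuracy $\max_r\|E_r\|_F\le\epsilon$ with $\epsilon\ge4\sqrt R\,\nu$ and $\epsilon\ge(\kappa R)^{-O(1)}$. It takes $O(s)$ rounds and removes $O(s^7b)$ directions.

*Pruning.* Put $\mu=1/(4\kappa R)$, and take $\epsilon\le\mu$ in each pass. After the pass, remove from $S$ every $r$ with $\|X_r\|_F<2\mu$. Retained indices have $\|DM_rD'\|_F\ge\mu$. Removed indices have $\|DM_rD'\|_F<1/(\kappa R)$.

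Let $j-1$ be the sum of the coranks of $D$ and $D'$. If $j$ indices were removed, the sum of their features would have $\sigma_j<1/\kappa$, contradicting Condition 1. So we may replace $b$ by $s^8b$. After three passes $b=qs^{31}\le R/s^9$, and the requirements $p\le m$ and $j\le k$ hold throughout.

*Linking the passes.* Let $\epsilon_1,\epsilon_2,\epsilon_3$ be the three accuracies.

After pass 1, let $v_r$ be the right singular vector of $X_r$. Since $\|Du_r\|\ge\mu$, we have $\|M_rD'(I-v_rv_r^\top)\|_F\le\epsilon_1/\mu$. So pass 2 has $\nu=\epsilon_1/\mu$.

After pass 2, let $\hat u_r$ be the left singular vector of $X_r$. Since $\|D'w_r\|\ge\mu$, we have $\|(I-\hat u_r\hat u_r^\top)M_r\|_F\le\epsilon_2/\mu$. So pass 3 has $\nu=\epsilon_2/\mu$.

After pass 3, write $X_r=D\hat u_ra^\top$ and set $\widehat M_r=\hat u_ra^\top$. Here $\|D\hat u_r\|\ge\mu-\nu\ge\mu/2$, which gives $\|\widehat M_r-M_r\|_F\le5\epsilon_3/\mu$.

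Choosing $\epsilon_3$, $\epsilon_2$ and $\epsilon_1$ in that order, we learn every feature in $S$ to any prescribed inverse polynomial accuracy in $\kappa R$.

*The remaining features.* On a new batch, stack the matrices $Y-\sum_{r\in S}x_r\widehat M_r$. Up to an error of any prescribed inverse polynomial size, they form

$$\sum_{r\notin S}\mathbf x_r\otimes u_r\otimes w_r,$$

where $\mathbf x_r\in\{0,\pm1\}^m$ lists the coefficients of feature $r$.

Apply Condition 1 to the indicator of the complement of $S$. It shows that both real factor matrices of this tensor have least singular value at least $1/(\kappa\sqrt R)$. With probability $1-o(1)$, the $\mathbf x_r$ are nonzero and their pairwise cosines have absolute value at most $1/2$.

We now use the stability of simultaneous diagonalization [9, Theorem 2.3]. Suppose two factor matrices have full column rank and condition number at most $K$, the directions in the third are pairwise $1/K$-separated, and all vectors have norm at most $K$. Then, with high probability, that algorithm returns each rank-one term within $\epsilon$, provided the input error is at most $\epsilon$ divided by a fixed polynomial in $K$ and the dimensions.

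Here $K\le(\kappa R)^{O(1)}$. The slice of largest norm in each returned term approximates $\pm M_r$.

*The Boolean factor.* All features are now known up to sign. By Condition 1 with $j=1$, the matrix of vectorized features has least singular value at least $1/(\kappa\sqrt R)$. Least squares on each original slice, followed by rounding, therefore gives the columns $\pm z_r$ exactly. With probability $1-o(1)$ no $z_r$ is zero, so nonnegativity determines every sign.

*Noise.* Condition on $\mathcal E$. Since it is independent of $Z$, the coefficients in each new batch remain independent of the past. All linear maps applied to the samples have norm at most $(\kappa R)^{O(1)}$. So the noise changes each batch average, decoder value and final residual by at most $(\kappa R)^{O(1)}\|\mathcal E\|_F$.

Every step has additive slack at least $(\kappa R)^{-O(1)}$. Specifically:

- The constants in Lemmas 1 and 4 and in the moment estimates absorb the change.
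- Inequality (9) leaves $\tau/8$ on each side.
- The Boolean test leaves $\Omega(1/s)$, and rounding leaves $1/4$.
- Each regression round leaves $t/8$.
- Simultaneous diagonalization and least squares tolerate inverse polynomial error in $\kappa R$.

A large enough $C$ in (3) therefore preserves every step of Theorems 1–3. ∎

### D. Proof of Theorem 4

The norm bound is Gaussian concentration. For any mean, a vector with covariance $\rho^2I/d$ is within $t$ of a fixed subspace of codimension $D$ with probability at most

$$(t\sqrt d/\rho)^D. \tag{12}$$

Let $h=\lfloor d/2\rfloor$ and $\alpha=\rho/(dR^2)$. Apply (12) with $t=\alpha\sqrt d$ to each column and the span of any $h-1$ others. There are at most $R^h$ choices, each failing with probability at most $R^{-d}$. So, with probability $1-o(1)$, any $h$ columns of $U=[u_r]$ or of $W=[w_r]$ have least singular value at least $\alpha$.

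Put $\theta=\alpha^2/(2R)$ and $M(x)=\sum x_rM_r$. Let $x$ and $j$ be as in Condition 1.

*Case 1: fewer than $h$ entries satisfy $|x_r|\ge\theta$.* Discarding the other entries changes $M(x)$ by at most $\alpha^2/2$. The remaining matrix has $\sigma_j\ge\alpha^2$. Hence $\sigma_j(M(x))\ge\alpha^2/2$.

*Case 2: at least $h$ entries do.* Let $\epsilon=(\rho/d)^{C'}$ for a large constant $C'$. Round $x$ to a grid of spacing $\epsilon/R$. This changes $M(x)$ by at most $\epsilon$ and leaves a set $S$ of $h$ entries of size at least $\theta/2$. The grid has at most $\epsilon^{-2R}$ points.

Fix such a grid point. Condition on a $W$ with the singular value bound above, and on $u_r$ for $r\notin S$. Then

$$B=M(x)\,(W_S^\top)^{+}\operatorname{diag}(x_S)^{-1}$$

equals $U_S$ plus a fixed matrix. If $\sigma_k(M(x))\le2\epsilon$, then $B$ is within $\epsilon'=4\epsilon/(\alpha\theta)$, in operator norm, of a matrix of rank less than $k$.

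Choose a column basis of maximum volume for that matrix. By Cramer's rule, it expresses the other columns with coefficients of size at most 1. So every column of $B$ is within $k\epsilon'$ of the span of the fewer than $k$ corresponding columns of $B$. By (12), this event has probability at most

$$2^h\,(k\epsilon'\sqrt d/\rho)^{(d-k)(h-k)}\le2^h\epsilon^{d^2/8}$$

for large $C'$. Since $R\le d^{3/2}$, a union bound over the grid succeeds. Thus $\sigma_j(M(x))\ge\sigma_k(M(x))\ge\epsilon$ throughout Case 2.

Condition 1 holds with $\kappa=1/\epsilon$. For $R\le d^{1+c/2}$, $\rho\ge\exp(-d^{c/2})$ and large $d$, we have $k\ge R^{1-c}$ and $\log\kappa\le R^c$. This gives the last assertion. ∎
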